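\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\def\<{\langle}
\def\>{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\bf\Large A logarithmic sample size barrier for averaging local estimates in coloured graphical Gaussian models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Li, Gao and Massam estimate the precision matrix of a large coloured graphical Gaussian model by averaging local posterior means. Their guarantees require the sample size $n$ to grow with the number of variables $p$. We ask how small $n$ can be when the local models stay bounded and $p\to\infty$. Consider local models with at most $d$ colour classes and generic completion rank one, so that one observation suffices for the local maximum likelihood estimate to exist. We construct such models in which no choice of priors makes the average consistent unless $n\ge(\frac12-o(1))\log_2 d$. In others, no average of local estimates, Bayesian or not, attains the parametric rate in mean square unless $n\ge(1-o(1))\log d/\log(3\sqrt3/2)$. This second bound is attained, with its constant, by averaging unbiased local estimates. More generally, for fixed $k\ge1$ and $d\to\infty$, the worst-case sample size at which such a model has an unbiased estimate with finite $k$-th moment is $(1+o(1))\log d/\log\{(1+1/k)(k+1)^{1/k}\}$. For a model of completion rank $g$, the sample size needed lies between $g$ and $g$ times this quantity.
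\end{abstract}

\section{INTRODUCTION}

This paper is about the number of observations needed for distributed estimation in graphical Gaussian models with symmetries. The models are the RCON models of \citet{HL08}, in which entries of the precision matrix $K$ are equal whenever the corresponding vertices or edges of a graph have the same colour. Colours can greatly reduce the sample size at which the maximum likelihood estimate (MLE) exists. This was studied by \citet{Uhler12} and recently by \citet{Homs26}. A sufficient sample size is the generic completion rank, for which see also \citet{GS18} and \citet{BS19}. The same rank governs the existence of the score matching estimate of \citet{FL15}.

For large uncoloured graphs, \citet{Meng14} proposed to fit a relaxed marginal model around each vertex and to average the results. Their error bound requires $n$ to be at least of order $\log p$. \citet{LGM16} carried this method over to coloured graphs, replacing local MLEs by local posterior means and averaging over each colour class. Their error bound requires $p^{13}(\log p)^2/\sqrt n\to0$ in general, and $\log^4p\,\log\log p/\sqrt n\to0$ when the local models have a bounded number of parameters.

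We ask how far such conditions can be relaxed. When a colour class is large, each observation carries much information on its parameter, and one can hope for consistency as $p\to\infty$ with $n$ fixed. Averaging reduces the variance but not the bias, as is well known for divide-and-conquer methods \citep{ZDW13}. The question is therefore how many observations it takes to remove the bias of a local estimate. For uncoloured decomposable graphs, \citet{WEH10} gave an explicit unbiased estimate of $K$, which needs two more observations than the MLE. One might expect a bounded number of extra observations to suffice for coloured graphs too.

We show that this is false, and we find the worst case among models of completion rank one. For $k\ge1$ put
\begin{equation}\label{bk}
b_k=(1+1/k)(k+1)^{1/k},\qquad\text{so that } b_1=4\text{ and } b_2=3\sqrt3/2 .
\end{equation}
Among coloured graphs with at most $d$ colour classes and completion rank one, the largest sample size needed for an unbiased estimate with finite $k$-th moment is $(1+o(1))\log d/\log b_k$. Disjoint copies of our examples give lower bounds for distributed estimation. With fewer than $(\frac12-o(1))\log_2d$ observations the estimator of \citet{LGM16} can be inconsistent whatever the priors, even if they are improper and vary with the vertex and with $p$. With fewer than $(1-o(1))\log d/\log b_2$ observations, every average of local estimates can miss the parametric rate. On the same graphs the global MLE is asymptotically normal at that rate with $n=1$. Conversely, $(1+o(1))\log d/\log b_2$ observations suffice for any $p$, if the eigenvalues of $K$ are bounded above and below and the local models have bounded size, completion rank one and at most $d$ parameters. The local estimates that achieve this are unbiased, and we do not claim that they are posterior means.

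The proofs rest on a classical principle: an unbiased estimate of a canonical parameter amounts to an integration by parts formula for the sufficient statistic \citep{Hudson78}. We obtain such a formula from the vector field of \citet{Malliavin78}, and we rule it out by the continuity of differentiable measures under translation \citep{Bogachev10}. It is also known that convolution improves the regularity of polynomial images of a measure; see \citet{GH19}. What we add is the sharp dependence on $d$. For the lower bound we encode a truncated generating function in the colours of a complete graph. For the upper bound we prove a recursion of Pascal type for the spectrum of a random Gram matrix. The same binomial coefficients appear on both sides.

Section 2 sets up the notation. Section 3 gives the example, and Section 4 shows that it is asymptotically extremal. Section 5 draws the consequences for distributed estimation. The proofs are in the Appendix.

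\section{Preliminaries}

\subsection{Coloured graphical models}

Let $\cH$ be a coloured graph with $q$ vertices and $d(\cH)$ colour classes, counting both vertex and edge classes. We view a class $c$ as a set of positions in a $q\times q$ matrix, with two positions for each edge, and write $\delta_c$ for its indicator matrix. Let $L$ be the span of the $\delta_c$. It contains the identity. The model consists of the laws $N_q(0,K^{-1})$ with $K$ in the cone $P_\cH$ of positive definite elements of $L$. Open sets of parameters are understood relative to $L$.

We use the inner product $\<A,B\>=\tr(A^tB)$ and its norm $\|\cdot\|$. The orthogonal projection $\Pi$ of the $q\times q$ matrices onto $L$ averages entries over each class. If the columns of $X\in\R^{q\times n}$ are $n$ independent observations, the density of $X$ is proportional to
$$|K|^{n/2}\exp\{-\<K,Y\>\},\qquad Y=Y(X)=\tfrac12\Pi(XX^t).$$
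The derivative of $Y$ at $X$ is $V\mapsto\Pi(VX^t)$, and its adjoint is $T\mapsto TX$. Define the positive semidefinite operator $A(X)$ on $L$ by
$$\<T,A(X)T'\>=\<TX,T'X\>,\qquad T,T'\in L.$$
It is quadratic in $X$ and additive over the columns of $X$, and $A(X)\preceq\|X\|^2I$.

The \emph{generic completion rank} $g(\cH)$ is the least $n$ for which the polynomial $\det A(X)$ is not identically zero. For $n\ge g(\cH)$, almost surely $\<T,Y\>>0$ for all nonzero positive semidefinite $T\in L$, and hence the MLE exists.

For real $k\ge1$, let $u_k(\cH)$ be the least $n$ for which there is a measurable $f:\R^{q\times n}\to L$ with
$$E_Kf=K\quad\text{and}\quad E_K\|f\|^k<\infty\qquad\text{for all }K\in P_\cH .$$
Since $Y$ is complete and sufficient, $u_2(\cH)$ is the least sample size at which there is a minimum variance unbiased estimate with finite variance. The inverse Wishart distribution gives $u_2(\cH)\le q+4$.

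\subsection{Local models and averaging}

Let $\cG$ be a coloured graph with $p$ vertices, and let $N_i$ be the one-hop or two-hop neighbourhood of vertex $i$, with the same radius for all $i$. The buffer of $N_i$ is the set of its vertices with a neighbour outside $N_i$. The local model $\cG_i$ of \citet{LGM16} is obtained from the coloured graph induced on $N_i$ by making the buffer complete and giving each of its vertices and edges a new colour. The marginal precision matrix of the variables in $N_i$ lies in $P_{\cG_i}$, and its $i$-th row agrees with that of $K$. Local estimates $\tilde K^i$, computed from these variables, are combined as
\begin{equation}\label{average}
\tilde\theta_c=\frac1{|c|}\sum_{(i,l)\in c}\tilde K^i_{il},\qquad \tilde K=\sum_c\tilde\theta_c\delta_c .
\end{equation}
We call \eqref{average} a \emph{distributed Bayesian estimator} if each $\tilde K^i$ is the posterior mean for some prior on $P_{\cG_i}$. The priors may be improper, provided that the posterior means exist almost surely. They may depend on $i$, $n$ and $p$.

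Let $m\cH$ denote $m$ disjoint copies of $\cH$, all with the same colours, so that $p=mq$. We identify its parameter with one block $K\in P_\cH$. The data $X^{(1)},\dots,X^{(m)}\in\R^{q\times n}$ on the copies form $mn$ independent observations from the model $\cH$. Thus the global MLE is asymptotically normal with variance of order $1/m$, even when $n=1$. An estimator for $m\cH$ is \emph{additive} if it has the form
$$\tilde K_m=\frac1m\sum_{j=1}^mf_{m,j}(X^{(j)})$$
with arbitrary measurable $L$-valued functions $f_{m,j}$. The estimator \eqref{average} is additive. It remains so with any other radius, any local estimates and any deterministic weights.

\section{A coloured graph that needs logarithmically many observations}

Since the local estimates may change with $m$, we must rule out more than exact unbiasedness. Given $\cH$, $n$, $k\ge1$ and a nonempty open set $\Theta\subset P_\cH$, consider the following condition.

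\begin{enumerate}
\item[$(U_k)$] There are measurable $f_m:\R^{q\times n}\to L$, $m\ge1$, such that for every $K\in\Theta$ we have $E_Kf_m\to K$ and $\limsup_mE_K\|f_m\|^k<\infty$.
\end{enumerate}

For integers $n,N\ge1$, put
$$Q=(N+2)n+1,\qquad \Lambda=\{\alpha\in\mathbb{Z}_{\ge0}^n:\ |\alpha|\le N\},$$
where $|\alpha|=\sum_j\alpha_j$. Let $\cH_{n,N}$ be the complete graph on the vertices $0,1,\dots,n$ and $(a,\alpha)$, $1\le a\le Q$, $\alpha\in\Lambda$, coloured as follows.
\begin{enumerate}
\item[(a)] All vertices have the same colour.
\item[(b)] For each $(a,\alpha)$ there is an edge class. It consists of the edge from $0$ to $(a,\alpha)$ and, for each $j$ with $\alpha_j\ge1$, the edge from $j$ to $(a,\alpha-e_j)$. Here $e_j$ is the $j$-th unit vector.
\item[(c)] The remaining edges form one further class.
\end{enumerate}
Every colour occurs in column $0$, so an element of $L$ whose column $0$ vanishes is zero. Therefore
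\begin{equation}\label{size}
g(\cH_{n,N})=1,\qquad d(\cH_{n,N})=Q\binom{n+N}{n}+2 .
\end{equation}

\begin{theorem}\label{lower}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] For every coloured graph $\cH$ and every $n<g(\cH)$, Condition $(U_k)$ fails on every nonempty open $\Theta$.
\item[(b)] If $N>n/k$, then for $\cH_{n,N}$ with $n$ or fewer observations, Condition $(U_k)$ fails on every nonempty open $\Theta$. In particular $u_k(\cH_{n,N})>n$.
\end{enumerate}
\end{theorem}

The reason for (b) is the following. With probability of order $\varepsilon^n$, all $n$ observations of variable $0$ are of size at most $\varepsilon$. The colours then force $Y$ to lie within $O(\varepsilon^{N+1})$ of a set of high codimension. This is too much mass in too thin a set for the law of $Y$ to have the smoothness that $(U_k)$ requires.

\section{The sample size for unbiased estimation}

The next theorem applies to all coloured graphs. Its bound does not involve the number of vertices.

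\begin{theorem}\label{upper}
Let $k\ge1$, and let $M,N,r$ be positive integers with
$$d(\cH)\le\binom{M+N-1}{M}\qquad\text{and}\qquad\frac NM+\frac1{r+1}<\frac1k .$$
Then $u_k(\cH)\le(M+r)\,g(\cH)$.
\end{theorem}

Theorems \ref{lower} and \ref{upper} together give our main result, with $b_k$ as in \eqref{bk}.

\begin{theorem}\label{sharp}
For each $k\ge1$ there is a constant $C_k$ such that the following holds for all $d\ge3$. Every coloured graph $\cH$ with at most $d$ classes satisfies
$$g(\cH)\le u_k(\cH)\le g(\cH)\Big\{\frac{\log d}{\log b_k}+C_k\sqrt{\log d}\Big\}.$$
Some coloured graph $\cH$ with at most $d$ classes has $g(\cH)=1$ and
$$u_k(\cH)\ge\frac{\log d}{\log b_k}-C_k\log\log d .$$
\end{theorem}

\begin{remark}\rm
Taking $(M,N,r)=(22,8,7)$ shows that $u_2\le29$ for every graph with completion rank one and at most a million classes. The graph $\cH_{10,6}$ has $648{,}650$ classes and $u_2\ge11$.
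\end{remark}

\begin{remark}\rm
The order $\log d$ is also the correct worst case for each fixed completion rank $g$. Add to the example a disjoint uncoloured complete graph on $g$ vertices. This makes the completion rank $g$. It cannot decrease $u_k$, since we can fix the parameter of the new component and integrate out its data. We do not determine the leading constant for $g>1$.
\end{remark}

\section{The distributed estimator when $n$ is fixed and $p\to\infty$}

For disjoint copies of one graph, $u_2$ is exactly the sample size at which averaging can attain the parametric rate.

\begin{theorem}\label{equiv}
Fix $\cH$ and $n$. There are additive estimators for $m\cH$ with $E_K\|\tilde K_m-K\|^2=O(1/m)$ for every $K\in P_\cH$ if and only if $n\ge u_2(\cH)$.
\end{theorem}

If $\cH$ is complete, every local model of $m\cH$ is $\cH$ itself. The next theorem therefore concerns local models of bounded dimension, as in Section 5 of \citet{LGM16}. The set $\Theta$ may be as small as we wish, so it can be chosen to satisfy their eigenvalue condition.

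\begin{theorem}\label{barrier}
There is a constant $C$ such that, for every sufficiently large $d$, there are complete coloured graphs $\cH$ and $\cH'$, with at most $d$ classes and completion rank one, for which the following holds as $m\to\infty$ with $n$ fixed.
\begin{enumerate}
\item[(a)] Let $n\le\frac12\log_2d-C\log\log d$, and let $\Theta\subset P_\cH$ be nonempty and open. No sequence of distributed Bayesian estimators for $m\cH$ converges in probability to $K$ for every $K\in\Theta$.
\item[(b)] Let $n\le\log d/\log b_2-C\log\log d$, and let $\Theta\subset P_{\cH'}$ be nonempty and open. No sequence of additive estimators for $m\cH'$ has $E_K\|\tilde K_m-K\|^2=O(1/m)$ for every $K\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Part (a) does not follow merely from $n$ being fixed, because a prior can sometimes remove the bias. In the model $K=\theta I_q$ with $q\ge3$, the prior $\theta^{-2}d\theta$ gives the posterior mean $(nq-2)/\|X\|^2$, which is unbiased already for $n=1$. Also, for any $\cH$ and $n\ge u_1(\cH)$, the average of unbiased estimates over the copies is consistent by the law of large numbers.
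\end{remark}

The matching positive result is not restricted to disjoint copies.

\begin{theorem}\label{general}
Let $\cG$ be a coloured graph and suppose that the eigenvalues of $K\in P_\cG$ lie in $[\kappa_1,\kappa_2]$, with $\kappa_1>0$. Suppose that each local model $\cG_i$ has at most $q$ vertices, at most $d$ classes, where $d\ge3$, and completion rank at most $g$. If
$$n\ge g\Big\{\frac{\log d}{\log b_2}+C_2\sqrt{\log d}\Big\},$$
there are local estimates, not depending on $K$, for which \eqref{average} is unbiased and
$$E_K\|\tilde K-K\|^2\le C\,\frac{d(\cG)}n .$$
The constant $C$ depends only on $q$, $\kappa_1$ and $\kappa_2$.
\end{theorem}

\begin{remark}\rm
Theorem \ref{general} imposes no relation between $n$ and $p$. Its norm is that of the full $p\times p$ matrix, so for $\cG=m\cH'$ it gives mean square error $O(1/m)$ on each block. By Theorem \ref{barrier}(b), the constant $1/\log b_2$ cannot be lowered when $g=1$.
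\end{remark}

\section{Conclusion}

With bounded local models and bounded eigenvalues, averaging suitable local estimates works at a sample size that does not depend on $p$. That sample size can be much larger than the one needed for the local MLEs to exist. For local models with at most $d$ parameters and completion rank one, its worst-case value for the parametric rate is $(1+o(1))\log d/\log(3\sqrt3/2)$. Below $(\frac12-o(1))\log_2d$, there are models in which no priors give even consistency.

These lower bounds are about averaging estimates. They do not apply to a scheme that first pools the local sufficient statistics, which on $m\cH$ recovers the global MLE. We leave open the joint dependence of $u_k$ on $g$ and $d$, where our bounds place the worst case between the orders $g+\log d$ and $g\log d$ when $d\ge 2g^2$.

\section{Appendix}

We prove the theorems first, and then the four lemmas that they use. Unless stated otherwise, the positive constants $c$ and $C$ may depend on the graph, the sample size, $k$ and the true parameter. They never depend on $m$, $\varepsilon$, $t$ or the data.

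\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that $(U_k)$ holds. Fix $K_0\in\Theta$ and compute probabilities under $K_0$. By Lemma \ref{shift}, for every compact $S\subset L$ and every $v\in L$,
\begin{equation}\label{lip}
\big|P(Y\in S)^{1/k}-P(Y\in S+v)^{1/k}\big|\le C\|v\| .
\end{equation}

(a) Let $S$ be the image under $Y$ of the closed unit ball, so that $P(Y\in S)>0$. As $n<g(\cH)$, the derivative of $Y$ is nowhere surjective, and $S$ has Lebesgue measure zero by Sard's theorem. By Fubini's theorem $P(Y\in S+v)=0$ for almost every $v$. Taking such $v$ close to $0$ contradicts \eqref{lip}.

(b) Since an estimate may ignore observations, it is enough to treat sample size $n$. Write $x_0,\dots,x_n$ and $x_{a,\alpha}$ for the rows of $X$, viewed as vectors in $\R^n$. The coordinate of $Y$ for the class $(a,\alpha)$ is
$$y_{a,\alpha}=\<\delta_{a,\alpha},Y\>=\<x_{a,\alpha},x_0\>+\sum_{j:\,\alpha_j\ge1}\<x_{a,\alpha-e_j},x_j\> .$$
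For $0<\varepsilon\le1/2$, let $G_\varepsilon$ be the compact set of $X$ such that
$$\|x_0\|\le\varepsilon,\qquad\|(x_1,\dots,x_n)-I_n\|\le\tfrac12,\qquad\|x_{a,\alpha}\|\le1\ \text{ for all }a,\alpha .$$
Put $S=Y(G_\varepsilon)$. These sets are bounded uniformly in $\varepsilon$. The density of $X$ is bounded below on bounded sets, so
\begin{equation}\label{mass}
P(Y\in S)\ge P(X\in G_\varepsilon)\ge c\,\varepsilon^n .
\end{equation}

For $X\in G_\varepsilon$ there is $\ell\in\R^n$ with $x_0+\sum_j\ell_jx_j=0$ and $\|\ell\|\le2\varepsilon$. Write $\ell^\alpha=\prod_j\ell_j^{\alpha_j}$. For each $a$,
\begin{align}
\sum_{\alpha\in\Lambda}\ell^\alpha y_{a,\alpha}
&=\sum_{|\alpha|<N}\ell^\alpha\Big\langle x_{a,\alpha},\,x_0+\sum_j\ell_jx_j\Big\rangle+\sum_{|\alpha|=N}\ell^\alpha\<x_{a,\alpha},x_0\>\nonumber\\
&=O(\varepsilon^{N+1}).\label{telescope}
\end{align}

Let $W$ be the $Q$-dimensional span of $\delta_{1,0},\dots,\delta_{Q,0}$. On a translate of $W$ that meets $S$, the coordinates $y_{a,\alpha}$ with $\alpha\ne0$ are constant and bounded. By \eqref{telescope}, at the points of $S$ in this translate, the vector $(y_{a,0})_{a\le Q}$ lies within $C\varepsilon^{N+1}$ of the image of the unit ball of $\R^n$ under
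$$\ell\mapsto\Big(-\sum_{\alpha\ne0}\ell^\alpha y_{a,\alpha}\Big)_{a\le Q}.$$
This map has Lipschitz constant at most $C$. Each section of $S$ parallel to $W$ is therefore covered by $C\varepsilon^{-(N+1)n}$ balls of radius $C\varepsilon^{N+1}$. Fubini's theorem gives
$$\int_WP(Y\in S+v)\,dv\le C\varepsilon^{(N+1)(Q-n)} .$$
The ball of radius $\varepsilon^N$ in $W$ has volume $c\,\varepsilon^{NQ}$. Hence it contains a point $v$ with
$$P(Y\in S+v)\le C\varepsilon^{Q-(N+1)n}=C\varepsilon^{n+1}.$$
With \eqref{lip} and \eqref{mass} we obtain $c\,\varepsilon^{n/k}\le C\varepsilon^{(n+1)/k}+C\varepsilon^N$. This is false for small $\varepsilon$, because $N>n/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $g=g(\cH)$ and $n=(M+r)g$. Split the columns of $X$ into batches $B_1,\dots,B_{M+r}\in\R^{q\times g}$. It is enough to estimate $\<K,D\>$ for a fixed $D\in L$ of norm one, and then to let $D$ run through an orthonormal basis.

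Below, $J$ runs through the subsets of $\{1,\dots,M+r\}$ with at least $M$ elements. The operator $A_J=\sum_{s\in J}A(B_s)$ is almost surely invertible. Let $V_J(X)\in\R^{q\times n}$ have batch $s$ equal to $(A_J^{-1}D)B_s$ for $s\in J$, and equal to zero otherwise. Then
\begin{equation}\label{field}
\Pi(V_JX^t)=D,\qquad\|V_J\|^2=\<D,A_J^{-1}D\>\le\tau_J^2,\qquad\text{where }\tau_J=(\tr A_J^{-1})^{1/2}.
\end{equation}
A single field $V_J$ may vary too quickly for our purpose, so we patch these fields together. Let $\rho_J(X)$ be the minimum of $1$ and the distance from $X$ to the complex zero set of the polynomial
$$h_J=\det A_J\cdot\tr(\operatorname{adj}A_J).$$
Each $\rho_J$ is $1$-Lipschitz, and it is positive exactly where $A_J$ is invertible. Put $\rho=\max_J\rho_J$. On the open set $\{\rho>0\}$, which has full measure, define
$$w_J=\frac{(\rho_J-\rho/2)_+}{\sum_{J'}(\rho_{J'}-\rho/2)_+},\qquad V=\sum_Jw_JV_J .$$
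The denominator is at least $\rho/2$, so $\|\nabla w_J\|\le C/\rho$ almost everywhere. Also $w_J$ vanishes where $\rho_J\le\rho/2$. Hence $V$ is locally Lipschitz on $\{\rho>0\}$ and $\Pi(VX^t)=D$. By \eqref{field} and Lemma \ref{stable}(a),
\begin{equation}\label{dominate}
\rho^{-1}\|V\|+|\dv V|\le C\rho^{-1}\max_J\tau_J .
\end{equation}
For every $K$, Lemma \ref{negative} shows that $\max_J\tau_J$ has finite moments of all orders below $M/N$. Lemma \ref{stable}(b) shows that $\rho^{-1}$ has finite moments of all orders below $r+1$. By H\"older's inequality the right side of \eqref{dominate} has a finite $k$-th moment.

It remains to show that $\dv V$ is unbiased. For $0<t\le1$ let
$$\zeta_t=\min\{1,(\rho/t-1)_+\}\,\min\{1,(2-t\|X\|)_+\}.$$
This function is Lipschitz with compact support in $\{\rho>0\}$. Since $\<KX,V\>=\<K,D\>$, Gaussian integration by parts gives
$$E_K[\zeta_t\dv V]+E_K\<\nabla\zeta_t,V\>=\<K,D\>\,E_K\zeta_t .$$
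As $t\to0$ we have $\zeta_t\to1$ and $\nabla\zeta_t\to0$ almost everywhere, with $\|\nabla\zeta_t\|\le3/\rho$. By \eqref{dominate} and dominated convergence, $E_K\dv V=\<K,D\>$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Theorem \ref{lower}(a) gives $u_k\ge g$. For the other bounds we may take $d$ large, since the remaining values are covered by increasing $C_k$. Put $\phi(x)=(1+x)\log(1+x)-x\log x$, so that $\phi(1/k)=\log b_k$. By Stirling's formula, uniformly for $N/M$ near $1/k$,
$$\log\binom{M+N}M=M\phi(N/M)+O(\log M).$$

For large $M$ take $r=\lceil\sqrt M\rceil$ and $N=\lfloor M/k-\sqrt M\rfloor$. Then $N/M+1/(r+1)<1/k$ and $\log\binom{M+N-1}M=M\log b_k+O(\sqrt M)$. So Theorem \ref{upper} applies with $M+r=\log d/\log b_k+O(\sqrt{\log d})$.

For the lower bound take $N=\lfloor n/k\rfloor+1$. By \eqref{size}, $\log d(\cH_{n,N})=n\log b_k+O(\log n)$. The largest $n$ for which this graph has at most $d$ classes is thus $\log d/\log b_k+O(\log\log d)$, and Theorem \ref{lower}(b) applies to it.
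\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
If $n\ge u_2(\cH)$, apply the same unbiased estimate with finite variance to every copy.

Conversely, let $f_m=m^{-1}\sum_jf_{m,j}$, regarded as a function of a single $X\in\R^{q\times n}$. Write $\Var$ for the trace of the covariance. By convexity and the independence of the copies,
\begin{equation}\label{collapse}
E_Kf_m=E_K\tilde K_m\to K,\qquad\Var_Kf_m\le\frac1m\sum_j\Var_Kf_{m,j}=m\Var_K\tilde K_m=O(1).
\end{equation}
Let $\mu_l$ be the law of $X$ when $K=I/l$. By a diagonal argument, a subsequence of $(f_m)$ converges weakly in $L^2(\mu_l)$ for every integer $l\ge1$. Testing against bounded functions of compact support shows that the limits agree almost everywhere. Call the common limit $f$. Any $K\in P_\cH$ satisfies $K\succeq I/l$ for some $l$, and the law of $X$ under $K$ then has a bounded density with respect to $\mu_l$. Hence $E_K\|f\|^2<\infty$ and $E_Kf=K$.
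\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
Let $\cH$ and $\cH'$ be the graphs chosen in the proof of Theorem \ref{sharp} for $k=1$ and $k=2$. For the stated sample sizes, $(U_1)$ fails for $\cH$ and $(U_2)$ fails for $\cH'$. Part (b) follows from \eqref{collapse}.

For (a), suppose that $\tilde K_m\to K$ in probability for every $K\in\Theta$. After shrinking $\Theta$, we may assume that $\tr K\le R-1$ on $\Theta$ for some $R$. By \eqref{average}, $\tilde K_m=\sum_jF_{m,j}(X^{(j)})$. Here $mF_{m,j}$ is the projection onto $L$ of the matrix whose $i$-th row is the $i$-th row of $\tilde K^i$, for $i$ in copy $j$. Each posterior mean $\tilde K^i$ is positive semidefinite with constant diagonal, so $|\tilde K^i_{il}|\le\tilde K^i_{ii}$. Since $\Pi$ preserves the trace and does not increase the norm,
\begin{equation}\label{cone}
\|F_{m,j}\|\le\sqrt q\,\tr F_{m,j}.
\end{equation}

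Put $F'_{m,j}=F_{m,j}\mathbf 1\{\tr F_{m,j}\le R\}$ and $K'_m=\sum_jF'_{m,j}(X^{(j)})$. All the traces are nonnegative, so $K'_m=\tilde K_m$ whenever $\tr\tilde K_m\le R$. Thus $K'_m\to K$ in probability.

The trace of $K'_m$ is a sum of independent variables in $[0,R]$. If its mean is $a_m$, its variance is at most $Ra_m$. When $a_m>R$, Chebyshev's inequality gives
$$P_K(\tr K'_m\le R)\le Ra_m/(a_m-R)^2 .$$
The left side tends to one, so $a_m$ is bounded. By \eqref{cone}, $K'_m$ is then bounded in $L^2$, and hence $E_KK'_m\to K$. The function $f_m=\sum_jF'_{m,j}$ of a single $X$ therefore satisfies $E_Kf_m\to K$ and $E_K\|f_m\|\le\sqrt q\,a_m$. This is $(U_1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
In this proof $C$ depends only on $q,\kappa_1,\kappa_2$. For each of the finitely many coloured graphs $\cH$ with at most $q$ vertices, fix an unbiased estimate with finite variance that uses $u_2(\cH)$ observations. Up to a power of $|K|$, its second moment is a Laplace transform that is finite on the open cone $P_\cH$. It is therefore bounded on compact subsets of $P_\cH$.

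By Theorem \ref{sharp}, $n\ge u_2(\cG_i)$. Let $\tilde K^i$ be the mean of the chosen estimate over $\lfloor n/u_2(\cG_i)\rfloor$ disjoint groups of observations. The marginal precision matrices have eigenvalues in $[\kappa_1,\kappa_2]$, so $\tilde K^i$ is unbiased with variance at most $C/n$.

For a class $c$, the variable $|c|\tilde\theta_c$ is a sum over at most $|c|$ vertices $i$ of functions of the variables in $N_i$, each with variance at most $C/n$. Each vertex lies in at most $q$ neighbourhoods, because $l\in N_i$ if and only if $i\in N_l$. Lemma \ref{variance} gives $\Var\tilde\theta_c\le C/(n|c|)$. Hence $E_K\|\tilde K-K\|^2=\sum_c|c|\Var\tilde\theta_c\le Cd(\cG)/n$.
\end{proof}

We now turn to the lemmas. The first is a form of the standard translation estimate for differentiable measures.

\begin{lemma}\label{shift}
If $(U_k)$ holds and $K_0\in\Theta$, then \eqref{lip} holds under $K_0$, with $C$ independent of $S$ and $v$.
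\end{lemma}

\begin{proof}
Write $E$ for $E_{K_0}$. Choose a simplex $\Delta\subset\Theta-K_0$ with $0$ in its interior, and extend the inner product bilinearly to $L+\mathrm iL$. On the tube $\operatorname{int}\Delta+\mathrm iL$ define
$$\Gamma_m(Z)=E\big[(f_m-K_0-Z)e^{-\<Z,Y\>}\big].$$
The modulus of $e^{-\<Z,Y\>}$ is at most the sum of its values at the vertices of $\Delta$. So for large $m$ the functions $\Gamma_m$ are holomorphic and locally bounded, uniformly in $m$. For real $Z$,
$$\Gamma_m(Z)=\big(|K_0|/|K_0+Z|\big)^{n/2}\big(E_{K_0+Z}f_m-K_0-Z\big)\to0 .$$
By Montel's theorem and the identity theorem, $\Gamma_m\to0$ on the whole tube. Moreover $\|\Gamma_m(\mathrm i\xi)\|\le C+\|\xi\|$ for $\xi\in L$.

Let $\varphi:L\to[0,1]$ be smooth with compact support, and write $\varphi(y)=\int e^{-\mathrm i\<\xi,y\>}\hat\varphi(\xi)\,d\xi$. By dominated convergence,
$$E[(f_m-K_0)\varphi(Y)]+E\nabla\varphi(Y)=\int\Gamma_m(\mathrm i\xi)\hat\varphi(\xi)\,d\xi\to0 .$$
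H\"older's inequality now gives $\|E\nabla\varphi(Y)\|\le C\{E\varphi(Y)\}^{1-1/k}$, with $C$ independent of $\varphi$. Thus $F(t)=E\varphi(Y-tv)$ satisfies $|F'|\le C\|v\|F^{1-1/k}$. Differentiating $(F+\varepsilon)^{1/k}$ and letting $\varepsilon\to0$, we get $|F(1)^{1/k}-F(0)^{1/k}|\le C\|v\|$. Finally let $\varphi$ tend pointwise to the indicator of $S$.
\end{proof}

The next lemma is the main step in the upper bound. We use the inequality of \citet{BG73}. It states that if $\mathbb B\subset\R^\nu$ is a convex body, $G\subset\mathbb B$ has positive volume and $h$ is a polynomial of degree at most $l$, then
\begin{equation}\label{remez}
\sup_{\mathbb B}|h|\le\big(4\nu\vol\mathbb B/\vol G\big)^l\sup_G|h| .
\end{equation}

\begin{lemma}\label{negative}
Let $g=g(\cH)$ and $d=d(\cH)\le\binom{M+N-1}M$. If $X$ consists of $Mg$ observations, then
$$E_K\,\lambda_{\min}(A(X))^{-\gamma/2}<\infty\qquad\text{for all }K\in P_\cH\text{ and }0<\gamma<M/N .$$
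\end{lemma}

\begin{proof}
Let $\mathbb B$ be the unit ball of $\R^{q\times g}$. The integrand is homogeneous in $X$, so its integral over $R\mathbb B^M$ is a power of $R$ times its integral over $\mathbb B^M$. As Gaussian densities decay faster than any power, it is enough to prove finiteness when the batches $B_1,\dots,B_M$ are independent and uniform on $\mathbb B$. Then $0\prec A(B_s)\preceq I$ almost surely.

\emph{1. The effect of one batch.} Let $\sigma_j$ denote the $j$-th elementary symmetric function of the eigenvalues of an operator. Fix $B_*\in\mathbb B$ with $A(B_*)\succeq cI$. For a positive definite operator $H$ on $L$, the function
$$h_j(B)=\sigma_j\big(H^{-1/2}A(B)H^{-1/2}\big)$$
is a nonnegative polynomial of degree $2j$, and $h_j(B_*)\ge c^j\sigma_j(H^{-1})$. Let $\eta=\eta(H,B)$ be the least nonnegative number such that $h_j(B)\ge e^{-j\eta}\sigma_j(H^{-1})$ for $j=1,\dots,d$. Applying \eqref{remez} to each $h_j$, we find for $B$ uniform on $\mathbb B$ that
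\begin{equation}\label{tail}
P\{\eta(H,B)>t\}\le Ce^{-t/2},
\end{equation}
where $C$ does not depend on $H$. Expanding both determinants in powers of $\beta$ gives
\begin{equation}\label{gain}
\det(H+\beta A(B))\ge\det(H+\beta e^{-\eta}I)\qquad\text{for all }\beta\ge0 .
\end{equation}

\emph{2. A recursion.} Put $H_s=A(B_1)+\dots+A(B_s)$. Let $\eta_1=\eta(I,B_1)$, and $\eta_s=\eta(H_{s-1},B_s)$ for $s\ge2$. For $b\ge0$ define
$$\Psi_s(b)=\log\det(I+e^{-b}H_s^{-1})\ge0 .$$
Since $H_1\preceq I$ and $\det H_1\ge e^{-d\eta_1}$, we have $\Psi_1(0)\le d\eta_1+d\log2$.

Let $s\ge2$ and $\beta=e^{-b}\le1$. We have $H_s\succeq H_{s-1}+\beta A(B_s)$ and $A(B_s)\preceq I$. Together with \eqref{gain} these give
\begin{align*}
\Psi_s(b)&\le\log\det(H_{s-1}+\beta A(B_s)+\beta I)-\log\det(H_{s-1}+\beta A(B_s))\\
&\le d\log2+\log\det(H_{s-1}+\beta I)-\log\det(H_{s-1}+\beta e^{-\eta_s}I)\\
&=d\log2+\Psi_{s-1}(b)-\Psi_{s-1}(b+\eta_s).
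\end{align*}
This holds for all $b\ge0$ at once. Summing it at $b,b+\eta_s,\dots,b+N\eta_s$, we get
$$\sum_{j=0}^N\Psi_s(b+j\eta_s)\le\Psi_{s-1}(b)+C .$$
We apply this for $s=M,M-1,\dots,2$ and discard nonnegative terms to obtain
\begin{equation}\label{pascal}
\sum_{\alpha_2+\dots+\alpha_M\le N}\Psi_M\Big(\sum_{s=2}^M\alpha_s\eta_s\Big)\le d\eta_1+C,
\end{equation}
where the $\alpha_s$ are nonnegative integers.

\emph{3. The smallest eigenvalue.} Let $\omega=-\log\lambda_{\min}(H_M)$, so that $\Psi_M(b)\ge\omega-b$. The sum in \eqref{pascal} has $T=\binom{M+N-1}N$ terms. They correspond to the ways of writing $N$ as an ordered sum of $M$ nonnegative integers, so each $\alpha_s$ has average $N/M$. The hypothesis on $d$ says exactly that $d/T\le N/M$. Dividing \eqref{pascal} by $T$ gives
$$\omega\le\frac NM\sum_{s=1}^M\eta_s+C .$$
Since $\gamma N/M<1$, successive conditioning and \eqref{tail} show that $Ee^{\gamma\omega/2}<\infty$.
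\end{proof}

\begin{lemma}\label{stable}
In the notation of the proof of Theorem \ref{upper}:
\begin{enumerate}
\item[(a)] $\|\nabla V_J\|\le C\tau_J/\rho_J$ wherever $\rho_J>0$;
\item[(b)] $P_K(\rho<t)\le Ct^{r+1}$ for $0<t<1$ and every $K\in P_\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that a polynomial $h$ of degree at most $l$ has no complex zero at distance less than $\rho_J(X)$ from $X$. Factorizing its restriction to a complex line through $X$ gives
$$2^{-l}\le|h(X')/h(X)|\le2^l\qquad\text{for }\|X'-X\|\le\rho_J(X)/2 .$$
This applies to $\det A_J$ and to $\tr(\operatorname{adj}A_J)=\tau_J^2\det A_J$. On the real ball of radius $\rho_J(X)/2$ about $X$, we therefore have $\det A_J\le C\det A_J(X)$. By \eqref{field}, the polynomial map $(\det A_J)V_J$ is bounded on that ball by $C\tau_J(X)\det A_J(X)$.

For polynomials of bounded degree, the gradient at the centre of a ball is at most $C$ times the supremum on the ball divided by the radius. This follows by rescaling from the equivalence of norms in finite dimension. The quotient rule now gives (a).

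(b) Let $\nu=qn$. For $s\in J$, let $G_{J,s}$ be the event that
\begin{equation}\label{unstable}
|\partial_a\partial^\beta h_J(X)|>(2\nu t)^{-1}|\partial^\beta h_J(X)|
\end{equation}
for some multi-index $\beta$ and some coordinate $a$ of the batch $B_s$. This event depends only on the batches in $J$.

Suppose that $h_J(X)\ne0$ and that none of the events $G_{J,s}$, $s\in J$, occurs. Then $|\partial^\beta h_J(X)|\le(2\nu t)^{-|\beta|}|h_J(X)|$ for all $\beta$. By Taylor's formula, for complex $Z$ with $\|Z\|\le t$,
$$|h_J(X+Z)-h_J(X)|\le(e^{1/2}-1)|h_J(X)|<|h_J(X)| ,$$
and so $\rho_J(X)\ge t$. Up to a null set, therefore, $\{\rho_J<t\}\subset\bigcup_{s\in J}G_{J,s}$.

For a polynomial $h$ in one variable of degree at most $l$, the inequality $|h'(x)|>(2\nu t)^{-1}|h(x)|$ implies that $h$ is nonconstant and that $x$ is within $2\nu lt$ of one of its complex roots. The conditional density of one coordinate of $X$ given the others is bounded, and only finitely many $\beta$ can satisfy \eqref{unstable}. Hence
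\begin{equation}\label{onebad}
P_K\big(G_{J,s}\mid B_{s'},\ s'\in J\setminus\{s\}\big)\le Ct .
\end{equation}

Now suppose that $\rho<t$, and start from $J_0=\{1,\dots,M+r\}$. Almost surely we can choose, for $j=0,\dots,r$ in turn, an index $s_j\in J_j$ such that $G_{J_j,s_j}$ occurs, and put $J_{j+1}=J_j\setminus\{s_j\}$. For a fixed sequence $(s_0,\dots,s_r)$, the events after the $j$-th depend only on the batches in $J_{j+1}$. By \eqref{onebad}, all $r+1$ events occur with probability at most $(Ct)^{r+1}$. Summing over the finitely many sequences proves (b).
\end{proof}

The last lemma is a variance form of the Gaussian H\"older inequality of \citet{CDP15}. We include a short direct proof.

\begin{lemma}\label{variance}
Let the columns of $X$ be independent $N_p(0,K^{-1})$ vectors, where the eigenvalues of $K$ lie in $[\kappa_1,\kappa_2]$. Suppose that each vertex lies in at most $q$ of the sets $N_i$. If $F_i$ is a square integrable real function of the rows of $X$ in $N_i$, then
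$$\Var\sum_iF_i\le\frac{q\kappa_2}{\kappa_1}\sum_i\Var F_i .$$
\end{lemma}

\begin{proof}
Write $X=\Sigma^{1/2}\xi$, with $\Sigma=K^{-1}$ and $\xi$ standard Gaussian. The rows in $N_i$ generate the same $\sigma$-field as $P_i\xi$, where
$$P_i=\Sigma^{1/2}\big[(\Sigma_{N_i,N_i})^{-1}\big]^0\Sigma^{1/2}$$
and $[\cdot]^0$ denotes padding with zeros. The $P_i$ are orthogonal projections, and $\sum_iP_i\preceq q\kappa_2\Sigma\preceq(q\kappa_2/\kappa_1)I$. We regard them as acting on $\R^{p\times n}$.

Let $E_i$ be conditional expectation given $P_i\xi$. On the Hermite polynomials of degree $l\ge1$, identified with symmetric tensors, $E_i$ acts as $P_i^{\otimes l}$, and $P_i^{\otimes l}\preceq P_i\otimes I^{\otimes(l-1)}$. Thus $\sum_i\Var(E_iF)\le(q\kappa_2/\kappa_1)\Var F$ for every square integrable $F$. For $F=\sum_iF_i$, the Cauchy--Schwarz inequality gives
$$\Var F=\sum_i\operatorname{Cov}(F_i,E_iF)\le\Big(\sum_i\Var F_i\Big)^{1/2}\Big(\frac{q\kappa_2}{\kappa_1}\Var F\Big)^{1/2},$$
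and the claim follows.
\end{proof}

\end{document}
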